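\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\Y{\mathbb{Y}}
\def\Sp{\mathbb{S}^{d-1}}
\def\AA{\mathcal{A}}
\def\BB{\mathcal{B}}
\def\GG{\mathcal{G}}
\def\LL{\mathcal{L}}
\def\OO{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\d}{\mathrm{d}}

\title{Isospectral Deformations of the Differential Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jin and Wu proved that differential operators in one orbit of the orthogonal group have differential neural tangent kernels (DNTKs) with the same spectrum on the unit sphere. We show that the converse fails by an arbitrary number of parameters. In every dimension $d\ge3$ we construct continuous families of pairwise non-congruent elliptic operators whose DNTKs are isospectral for all depths, activations and bias weights at once. The isospectrality holds for every orthogonally invariant kernel, and in this form the dimension is optimal: no such family exists in the plane. Second-order families exist for $d\ge4$, and elliptic ones for $d\ge6$. For constant coefficients, we prove that the spectra of shallow RePU networks determine a second-order elliptic operator up to sign and an orthogonal transformation, whereas systems of such operators admit isospectral deformations when $d\ge10$.
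\end{abstract}
\maketitle

\section{Introduction}
The eigenvalues of the neural tangent kernel (NTK) \cite{Jacot} are the rates at which a wide network fits the components of its target. On the sphere they are accessible because the kernel is orthogonally invariant and hence diagonal in spherical harmonics \cite{Geifman,BiettiBach}. For physics-informed neural networks (PINNs) \cite{Raissi,WangYu}, the same role is played by the differential neural tangent kernel (DNTK), which also depends on the operators in the equation. Gan et al.\ \cite{Gan} compared its eigenvalue decay with that of the NTK, and Jin and Wu \cite{JWspec} bounded the extreme eigenvalues of its Gram matrix for the Poisson equation.

More recently, Jin and Wu \cite{JW} showed that the DNTK is unchanged when an orthogonal matrix acts on points and operators together. They deduced that operators in one orbit induce integral operators with a common spectrum, whatever the network \cite[Proposition 3]{JW}. It is natural to ask whether the orbits account for all such coincidences. This is a version of Kac's question \cite{Kac}: can one recover a PDE from the training rates of all wide PINNs? Isospectral kernels have been studied for graphons \cite{Backhausz} and for quadratic networks \cite{Yang}, but we know of no work on recovering the differential operator.

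We show that for $d\ge3$ one isospectral class can contain a family of orbits with any number of parameters (Theorem \ref{T:deform}). The construction uses only the invariance of the kernel, and no construction with that property exists for $d=2$ (Theorem \ref{T:plane}). We also prove the converse of the result of Jin and Wu for one second-order elliptic operator with constant coefficients (Theorem \ref{T:rigid}), and disprove it for systems of such operators (Theorem \ref{T:system}).

The closest earlier constructions are in spectral geometry. The torus method of Gordon \cite{Gordon}, as developed by Schueth \cite{Schueth}, applies a different isometry on each weight space of a torus of dimension at least two. It produces isospectral deformations of Riemannian metrics on spheres and balls in $\R^d$ for $d\ge8$ from linear pencils of isospectral matrices. We borrow this idea, together with the parameter count of Gordon and Wilson \cite{GordonWilson}, and Theorem \ref{T:system} uses Schueth's pencil. Our operators need not be Laplacians of metrics, and three further ingredients become available. A single circle suffices if the pencil is a matrix polynomial. Spectral factorization halves the order of the operator. In $\R^3$, where the stabilizer of a circle action is too small, the degree of a spherical harmonic replaces the weight. The planar result combines unique factorization, as used in phase retrieval \cite{BruckSodin}, with the chordless cycle argument known from the principal minor problem \cite{Rising}.

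Section \ref{S:Prelim} gives the definitions and a criterion for isospectrality. Section \ref{S:Main} states the main results, and Section \ref{S:Conseq} draws consequences for symmetry and training. Their proofs are in the appendices. Throughout, $d\ge2$, $\LL$ is the Laplacian of $\R^d$, and integrals over $\Sp$ are taken with respect to the uniform probability measure.

\section{Preliminaries}\label{S:Prelim}

\subsection{The DNTK and its spectrum}
All differential operators are linear, with real coefficients that are smooth near $\Sp$. A \emph{system} is a finite list $\AA=(\AA_1,\dots,\AA_R)$ of operators, and an operator is a system with $R=1$. An operator $\AA$ is \emph{tangential} if $(\AA f)|_{\Sp}$ depends only on $f|_{\Sp}$.

Let $m$ be the largest order of the operators under discussion. A real symmetric positive semidefinite kernel $K$ on a spherical shell around $\Sp$ is \emph{admissible} if $K(gx,gy)=K(x,y)$ for all $g\in\OO(d)$ and $\partial_x^\alpha\partial_y^\beta K$ is continuous for $|\alpha|,|\beta|\le m$. We denote by $T^K_\AA$ the integral operator on $L^2(\Sp;\R^R)$ with the matrix kernel $[\AA_{i,x}\AA_{j,y}K(x,y)]_{i,j}$. Its \emph{spectrum} means its nonzero eigenvalues with multiplicities.

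The main examples come from the fully connected networks of \cite[Section 2.1]{JW}, with depth $L$, activation $\sigma$ and bias weight $\gamma\ge0$. Let $\Theta^{(L)}$ and $\Sigma^{(L)}$ be their infinite-width NTK and covariance. For $L=2$,
\begin{equation}\label{E:NTK}
\Theta^{(2)}(x,y)=\gamma^2+\E\big[\sigma(u^\top x+\gamma v)\sigma(u^\top y+\gamma v)\big]
+(x^\top y+\gamma^2)\,\E\big[\sigma'(u^\top x+\gamma v)\sigma'(u^\top y+\gamma v)\big],
\end{equation}
where $u\sim\mathcal N(0,I_d)$, and $v$ is an independent standard Gaussian, or $v=0$ under zero-bias initialization. We always assume that $\sigma$ is regular enough for these kernels to be continuously differentiable under the expectations, up to order $m$ in each variable. The DNTK is then $\AA_x\BB_y\Theta^{(L)}(x,y)$; cf.\ \cite{Gan}. Both $\Theta^{(L)}$ and $\Sigma^{(L)}$ are admissible \cite[Theorem 2]{JW}, and $T^K_\AA$ with $K=\Theta^{(L)}$ is the operator $T^{(L)}_\AA$ of \cite{JW}.

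Two systems $\AA$ and $\BB$ are \emph{universally isospectral} if $T^K_\AA$ and $T^K_\BB$ have the same spectrum for every admissible $K$. In particular, their DNTKs are then isospectral for every $L$, $\sigma$ and $\gamma$.

Knowing the spectrum of $T^K_\AA$ is equivalent to knowing the traces
\begin{equation}\label{E:trace}
\Phi_p(\AA,K):=\tr\,(T^K_\AA)^p=\sum_{i_1,\dots,i_p}\int_{(\Sp)^p}\prod_{j=1}^p\big(\AA_{i_j,x}\AA_{i_{j+1},y}K\big)(x_j,x_{j+1}),\qquad p\ge1,
\end{equation}
with indices taken modulo $p$. We use the integral to define $\Phi_p$ also when $K$ is not positive semidefinite.

\subsection{Group action}
For $g\in\OO(d)$ let $M_gf=f\circ g^{-1}$. The action on operators is $g\cdot\AA=M_g\AA M_g^{-1}$ \cite[Lemma 6]{JW}. The \emph{loss} of a system is the bilinear form
\[
Q_\AA(f,h)=\sum_{i=1}^R\int_{\Sp}\AA_if\;\AA_ih .
\]
We call $\AA$ and $\BB$ \emph{congruent} if $Q_\BB=Q_{g\cdot\AA}$ for some $g\in\OO(d)$. Non-congruent systems lie in different orbits. They also differ by more than a sign, or a change of the coefficients away from the sphere.

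Let $\Y_k$ be the space of real harmonic polynomials that are homogeneous of degree $k$, with the inner product of $L^2(\Sp)$. The group $\GG=\prod_{k\ge0}\OO(\Y_k)$ acts on polynomials by $U(|x|^{2i}Y)=|x|^{2i}U_kY$ for $Y\in\Y_k$. This action commutes with $\LL$ and preserves the $L^2$ norm on each sphere centered at the origin. The $\Y_k$ are inequivalent absolutely irreducible representations of $\OO(d)$. By Schur's lemma, $\GG$ therefore preserves every $\OO(d)$-invariant bilinear form on polynomials, and $(U\otimes U)K=K$ for every invariant polynomial kernel $K$. The next lemma replaces $\OO(d)$ by $\GG$ in \cite[Proposition 3]{JW}.

\begin{lemma}\label{L:criterion}
If some $U\in\GG$ satisfies $Q_\BB(Uf,Uh)=Q_\AA(f,h)$ for all polynomials $f,h$, then $\AA$ and $\BB$ are universally isospectral. In particular, this holds for two operators with polynomial coefficients if $\BB U=U\AA$.
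\end{lemma}

\begin{proof}
For a finite sum $K=\sum_{a,b}\kappa_{ab}f_a\otimes f_b$, formula \eqref{E:trace} gives
\begin{equation}\label{E:finite}
\Phi_p(\AA,K)=\tr\,(\kappa G)^p,\qquad G_{ab}=Q_\AA(f_a,f_b).
\end{equation}
If $K$ is an invariant polynomial, it follows that $\Phi_p(\BB,K)=\Phi_p(\BB,(U\otimes U)K)=\Phi_p(\AA,K)$. An admissible kernel is a limit of invariant polynomials, uniformly on $\Sp\times\Sp$ with all the derivatives in \eqref{E:trace}: cut it off, mollify, apply the Weierstrass theorem and average over $\OO(d)$. The equality of traces passes to the limit.
\end{proof}

Conjugation by an element of $\GG$ usually turns a differential operator into a nonlocal one. The constructions below find elements for which the result is again differential.

\section{Isospectrality of DNTK}\label{S:Main}

An \emph{$N$-parameter deformation} is a family of pairwise non-congruent, universally isospectral systems that depends smoothly on a point of an open ball in $\R^N$.

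\begin{theorem}\label{T:deform}
\begin{itemize}
\item[(i)] Let $d=3$ and $m\ge2$. There is an $(m-1)$-parameter deformation of tangential operators of order $2m+1$, and one of elliptic operators of order $2m+2$.
\item[(ii)] Let $d\ge4$, $n=\lfloor d/2\rfloor$, $mn\ge3$ and
\[
N=\tfrac12(n-1)(mn-2).
\]
There is an $N$-parameter deformation of tangential operators of order $m$, and one of elliptic operators of order $2m$.
\end{itemize}
The elliptic operators have polynomial coefficients and are elliptic on all of $\R^d$. Any two in the same family satisfy $\BB U=U\AA$ for some $U\in\GG$ with $U1=1$.
\end{theorem}

Thus second-order deformations exist for $d\ge4$. First-order deformations and second-order elliptic deformations exist for $d\ge6$, with about $d^2/8$ parameters when $d$ is large. For an explicit example in $\R^3$, let $(Z_1,Z_2,Z_3)=x\times\nabla$ and $\Lambda=Z_1^2+Z_2^2+Z_3^2$. The operators
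\begin{equation}\label{E:example}
\AA_\tau=\LL^3+\cos\tau\,(1+\Lambda^2)Z_1+\sin\tau\,\big((1-\Lambda^2)Z_2+2\Lambda Z_3\big),\qquad 0\le\tau\le\tfrac\pi2,
\end{equation}
are universally isospectral and pairwise non-congruent. Here and below, products of operators are compositions.

The dimension three cannot be lowered, at any order and even for systems.

\begin{theorem}\label{T:plane}
Let $d=2$, and let $\AA_\tau$, $\tau\in[0,1]$, be universally isospectral systems of order at most $m$ whose coefficients depend continuously on $\tau$ in $C(\mathbb S^1)$. Then every $\AA_\tau$ is congruent to $\AA_0$.
\end{theorem}

\begin{remark}
Within a finite-dimensional space of systems, a universal isospectral class is a real algebraic set, by \eqref{E:trace}. Such a set has finitely many path components. For $d=2$ it therefore meets only finitely many congruence classes.
\end{remark}

We turn to constant coefficients. Fix $\gamma\ge0$, and let $K_s$ be the kernel \eqref{E:NTK} with the RePU activation $\sigma(t)=t_+^s$ and zero-bias initialization. These are the networks of \cite[Corollary 1]{JW}.

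\begin{theorem}\label{T:rigid}
Let $\AA$ and $\BB$ be second-order elliptic operators with constant coefficients, lower-order terms allowed. If $T^{K_s}_\AA$ and $T^{K_s}_\BB$ have the same spectrum for infinitely many integers $s\ge4$, then $\BB=\pm\,g\cdot\AA$ for some $g\in\OO(d)$.
\end{theorem}

\begin{remark}
The differences $\Phi_p(\AA,K_s)-\Phi_p(\BB,K_s)$ are polynomials in the coefficients of $\AA$ and $\BB$. By Hilbert's basis theorem, a finite set of exponents $s$, depending only on $d$ and $\gamma$, already suffices.
\end{remark}

\begin{theorem}\label{T:system}
For $d\ge10$ there is a one-parameter deformation of systems in which every operator is elliptic, homogeneous of order two, and has constant coefficients.
\end{theorem}

\section{Implications of isospectrality}\label{S:Conseq}

The equality of spectra in \eqref{E:example} does not come from an equality of kernels. The example also shows that the spectra do not determine the symmetry group of an operator.

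\begin{proposition}\label{P:kernels}
Let $K$ be an admissible kernel whose restriction to $\mathbb S^2\times\mathbb S^2$ is not a polynomial. For $\tau\ne\tau'$ in \eqref{E:example}, no $g\in\OO(3)$ satisfies $T^K_{\AA_{\tau'}}=M_gT^K_{\AA_\tau}M_g^{-1}$. Moreover, $\AA_0$ is invariant under all rotations about the first axis, while the stabilizer of $\AA_\tau$ is $\{\pm I_3\}$ for $0<\tau<\pi/2$.
\end{proposition}

Full rotational symmetry, which is the hypothesis of \cite[Proposition 4]{JW}, can be read from the spectra at the level of losses. In particular, no deformation passes through $\LL$.

\begin{proposition}\label{P:symmetric}
If $Q_\BB$ is $\OO(d)$-invariant and $\AA$ is universally isospectral to $\BB$, then $Q_\AA=Q_\BB$.
\end{proposition}

The hypothesis of Theorem \ref{T:plane} involves all admissible kernels. For equations posed on the sphere itself, shallow networks carry the same information.

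\begin{corollary}\label{C:networks}
Two tangential operators are universally isospectral if and only if their DNTKs are isospectral for all two-layer networks with $\gamma=0$ and polynomial activation. Hence a continuous family of pairwise non-congruent tangential operators of bounded order, isospectral for all networks, exists if and only if $d\ge3$.
\end{corollary}

The elliptic examples persist for boundary value problems. Let $\AA$ have order $2\ell$, and consider
\[
\AA u=1\ \text{ in the unit ball }\Omega,\qquad \partial_r^ju=0\ \text{ on }\Sp,\quad 0\le j<\ell .
\]
Put $\mathbf Af=(\AA f,f|_{\Sp},\dots,\partial_r^{\ell-1}f|_{\Sp})\in L^2(\Omega)\times L^2(\Sp)^\ell$, and let $\mathbf T^K_\AA$ be the operator on this space with the block kernel $\mathbf A_x\mathbf A_yK$. In the kernel regime, gradient flow on the squared residual gives $e_t=\exp(-t\,\mathbf T^{\Theta^{(L)}}_\AA)e_0$. The initial residual $e_0$ is Gaussian with mean $(-1,0,\dots,0)$ and covariance $\mathbf T^{\Sigma^{(L)}}_\AA$.

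\begin{corollary}\label{C:training}
Suppose that $\Theta^{(L)}$ and $\Sigma^{(L)}$ have continuous mixed derivatives up to order $2\ell$ in each variable near $\overline\Omega\times\overline\Omega$. Along each elliptic family of Theorem \ref{T:deform}, the spectrum of $\mathbf T^{\Theta^{(L)}}_\AA$ is constant. So is the joint law of the interior and boundary loss curves, that is, of the squared norms of the components of $(e_t)_{t\ge0}$.
\end{corollary}

\section{Conclusion}
From dimension three on, the DNTK spectra of all networks together can leave arbitrarily many parameters of an elliptic operator undetermined. They do determine a second-order elliptic operator with constant coefficients, up to sign and an orthogonal transformation.

Several questions remain. We do not know whether second-order deformations exist in $\R^3$, or whether network kernels alone suffice in Theorem \ref{T:plane} when the operators contain normal derivatives. We also do not know whether Theorem \ref{T:rigid} extends to every single operator with constant coefficients. Finally, our results concern integral operators. The Gram matrices at a fixed finite set of collocation points need not be isospectral.

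\appendix

\section{Proofs in Section \ref{S:Main}}

\subsection{Proof of Theorem \ref{T:deform}}
We use the following consequence of the constant rank theorem. A polynomial map from an open subset of $\R^a$ to $\R^b$ has maximal rank on a dense open set. Near each point of that set, its fiber is a smooth manifold of dimension at least $a-b$.

\begin{proof}[Proof of part {\rm(i)}]
For $w(t)=\sum_{j=0}^mw_jt^j$ with $w_j\in\R^3$, let $\mathbf Z=x\times\nabla$ and
\[
X_w=\sum_{j=0}^m\Lambda^j\,(w_j^\top\mathbf Z).
\]
This operator is tangential and skew-symmetric on the sphere. It commutes with multiplication by $|x|^2$, and on $\Y_k$ it equals $w(\lambda_k)^\top\mathbf Z$, where $\lambda_k=-k(k+1)$. We have $g\cdot X_w=X_{(\det g)gw}$ for $g\in\OO(3)$. The two families consist of the operators $X_w$ and $\LL^{m+1}+X_w$. The latter is elliptic because $X_w$ has order at most $2m+1$.

\smallskip\noindent\underline{Step 1. Isospectrality.}
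Suppose that $|w(t)|^2=|\tilde w(t)|^2$ for all real $t$. Choose $g_k\in\mathrm{SO}(3)$ with $g_kw(\lambda_k)=\tilde w(\lambda_k)$, and let $U\in\GG$ act by $M_{g_k}$ on $\Y_k$. Then $U1=1$ and $X_{\tilde w}U=UX_w$. Since $U$ commutes with $\LL$, Lemma \ref{L:criterion} applies to both families.

\smallskip\noindent\underline{Step 2. Congruence.}
We claim that
\begin{equation}\label{E:claim}
(g\cdot X_w)^2=X_{\tilde w}^2\ \text{ on infinitely many }\Y_k\quad\Longrightarrow\quad\tilde w=\pm gw .
\end{equation}
Let $k\ge1$ and $a\in\R^3$. The operator $(a^\top\mathbf Z)^2$ on $\Y_k$ has norm $k^2|a|^2$. If $a\ne0$, its null space is spanned by the zonal harmonic with axis $a$, whose modulus on the sphere is largest exactly at $\pm a/|a|$. So this operator determines $a$ up to sign. Hence $\tilde w(\lambda_k)=\pm gw(\lambda_k)$ with the same sign for infinitely many $k$, which proves \eqref{E:claim}.

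The loss of $X_w$ is the form of $-X_w^2$, so congruence in the tangential family implies $\tilde w=\pm gw$. For the elliptic family, consider any operator $\AA=\pm\LL^\ell+X$ with $X$ tangential. For $\varphi\in C^\infty(\Sp)$, the function $f=(|x|-1)^{2\ell}\varphi(x/|x|)/(2\ell)!$ satisfies $\AA f=\pm\varphi$ on the sphere. Therefore
\begin{equation}\label{E:recover}
Q_\AA(f,h)=\pm\int_{\Sp}\varphi\,\AA h ,
\end{equation}
and $Q_\AA$ determines $X$ on the sphere. Thus congruence again implies $\tilde w=\pm gw$.

\smallskip\noindent\underline{Step 3. Counting parameters.}
Restrict to those $w$ with $w_m\neq0$ for which the matrix $[w_0,w_1,w_2]$ is upper triangular with positive diagonal. They form an open subset of $\R^{3m}$. By uniqueness of the QR factorization, two of them that are related by an orthogonal matrix are equal. The polynomial $|w(t)|^2$ has $2m+1$ coefficients, so some fiber of $w\mapsto|w|^2$ contains a smooth ball of dimension $m-1$. This gives both deformations.

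The example \eqref{E:example} has $w(t)=((1+t^2)\cos\tau,\,(1-t^2)\sin\tau,\,2t\sin\tau)$. Here $|w(t)|^2=(1+t^2)^2$ for all $\tau$, while the orthogonal invariant $w_0^\top w_2=\cos2\tau$ is injective on $[0,\pi/2]$.
\end{proof}

\begin{proof}[Proof of part {\rm(ii)}]
Write $x=(z,x')\in\C^n\oplus\R^{d-2n}$, and put $Jx=(iz,0)$ and $Z=(Jx)^\top\nabla$. For $H(t)=\sum_{j=0}^mH_jt^j$ with positive definite Hermitian $n\times n$ coefficients, define
\[
\beta_j(x)=1+z^*H_jz,\qquad B_H=\sum_{j=0}^m\beta_j(x)\,(-Z^2)^j .
\]
Since $Z\beta_j=0$, the coefficients commute with $Z$. The elliptic family consists of the operators $(-\LL)^m+B_H$, with principal symbol $|\xi|^{2m}+\beta_m(x)(\xi^\top Jx)^{2m}$.

\smallskip\noindent\underline{Step 1. The tangential operators.}
For each $x$, the even real polynomial $\sum_j\beta_j(x)(-\zeta^2)^j$ is positive on the imaginary axis. Let $\zeta_1,\dots,\zeta_m$ be its roots in the left half-plane, and put
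\[
\phi(x,\zeta)=\beta_m(x)^{1/2}\prod_{j=1}^m(\zeta-\zeta_j)=\sum_{j=0}^m\phi_j(x)\zeta^j .
\]
Then $\phi(x,\zeta)\phi(x,-\zeta)=\sum_j\beta_j(x)(-\zeta^2)^j$. The $\phi_j$ are real. They are smooth functions of $(\beta_0,\dots,\beta_m)$, because the power sums of $\zeta_1,\dots,\zeta_m$ are contour integrals. In particular $Z\phi_j=0$. The operator $D_H=\sum_j\phi_jZ^j$ is tangential of order $m$, and $D_H^*D_H=B_H$ on the sphere. Hence
\begin{equation}\label{E:lossH}
Q_{D_H}(f,h)=\int_{\Sp}(B_Hf)\,h .
\end{equation}

\smallskip\noindent\underline{Step 2. Isospectrality.}
Suppose that $\det(\lambda-H(t))=\det(\lambda-\tilde H(t))$ identically. The space of real polynomials is the direct sum of the spaces $E_l=\ker(Z^2+l^2)$, $l\ge0$. The operator $B_H$ preserves $E_l$, where it is multiplication by $\sum_jl^{2j}+z^*H(l^2)z$. Choose $g_l\in\mathrm U(n)\subset\OO(d)$ with $g_lH(l^2)g_l^*=\tilde H(l^2)$, and let $U=M_{g_l}$ on $E_l$. Each $M_{g_l}$ commutes with $Z$, and $\Y_k$ is the orthogonal sum of the spaces $\Y_k\cap E_l$. So $U\in\GG$, $U1=1$ and $B_{\tilde H}U=UB_H$. By \eqref{E:lossH}, Lemma \ref{L:criterion} applies to both families.

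\smallskip\noindent\underline{Step 3. Congruence.}
By \eqref{E:recover} and \eqref{E:lossH}, congruence in either family implies $g\cdot B_H=B_{\tilde H}$ on the sphere for some $g\in\OO(d)$. Put $\tilde J=gJg^{-1}$. Comparing the zero sets of the principal symbols shows that $Jx$ and $\tilde Jx$ span the same subspace for every $x$. The two skew matrices thus have the same null space, and on its orthogonal complement $\C^n$ every nonzero vector is an eigenvector of $J^{-1}\tilde J$. It follows that $\tilde J=\pm J$. So $g$ is unitary or antiunitary on $\C^n$, and $g\cdot Z^2=Z^2$. The powers of $Z$ are linearly independent at each point with $z\ne0$, so we may compare coefficients. We obtain $V\in\mathrm U(n)$ with
\begin{equation}\label{E:conj}
\tilde H_j=VH_jV^*\ \text{ for all }j,\qquad\text{or}\qquad\tilde H_j=V\overline{H_j}V^*\ \text{ for all }j .
\end{equation}

\smallskip\noindent\underline{Step 4. Counting parameters.}
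Fix $H_m=\operatorname{diag}(1,\dots,n)$ and require the entries $(H_0)_{12},\dots,(H_0)_{1n}$ to be real and positive. This leaves an open subset of a real affine space of dimension $mn^2-(n-1)$. For two of its points, \eqref{E:conj} forces $V$ to be diagonal and then scalar, so $\tilde H\in\{H,\overline H\}$. The coefficient of $\lambda^{n-j}$ in $\det(\lambda-H(t))$ is a real polynomial of degree $jm$ in $t$ whose leading coefficient is fixed. The determinant therefore ranges over an affine space of dimension $mn(n+1)/2$, and
\[
mn^2-(n-1)-\tfrac12mn(n+1)=N .
\]
Since $mn\ge3$, the points with $H\ne\overline H$ are dense. Near such a point of maximal rank, the fiber contains a smooth $N$-dimensional ball disjoint from its complex conjugate. This gives both deformations.
\end{proof}

The number $N$ is the genus of the generic spectral curve $\det(\lambda-H(t))=0$, as the theory of isospectral matrix polynomials \cite{Beauville} predicts.

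\subsection{Proof of Theorem \ref{T:plane}}
Use polar coordinates, and extend $Q_\tau=Q_{\AA_\tau}$ to a Hermitian form on complex functions. For $k\in\mathbb Z$ and a real polynomial $\psi$ of degree at most $m$, put $e_{k,\psi}=\psi(r)e^{ik\theta}$. On the circle,
\[
\AA_\tau e_{k,\psi}=e^{ik\theta}\sum_{j=0}^mk^ja_j(\theta;\tau,\psi),
\]
where $a_j$ is smooth in $\theta$, linear in $\psi$ and continuous in $\tau$. Thus, for each $\nu\in\mathbb Z$,
\[
q^\tau_\nu(k,\psi,\chi)=Q_\tau(e_{k,\psi},e_{k+\nu,\chi})
\]
is a complex polynomial in $k$ and the coefficients of $\psi$ and $\chi$, and it depends continuously on $\tau$. For fixed $l,l'$ and $\tau$, the number $Q_\tau(e_{k+l,\psi},e_{-k-l',\chi})$ decays faster than any power of $k$ as $k\to\infty$, since the $a_j$ are smooth in $\theta$.

\smallskip\noindent\underline{Step 1. Spectral invariants.}
Fix integers $l_1,\dots,l_p$ and polynomials $\psi_1,\dots,\psi_p$, and let $f_j=e_{k+l_j,\psi_j}$. For $t_j\ge0$ the kernel
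\[
K=\sum_{j=1}^pt_j\big(f_j\otimes\bar f_j+\bar f_j\otimes f_j\big)=2\sum_{j=1}^pt_j\psi_j(r)\psi_j(r')\cos\big((k+l_j)(\theta-\theta')\big)
\]
is admissible. By \eqref{E:finite}, the coefficient of $t_1\cdots t_p$ in $\Phi_p(\AA_\tau,K)$ is a sum of cyclic products of values of $Q_\tau$. The sum runs over the orderings of the indices and over the choices of $f_j$ or $\bar f_j$. Products that mix the two choices contain a rapidly decaying factor and tend to zero as $k\to\infty$. The others add up to $2S_\tau$, where
\[
S_\tau=\sum_{\pi\in\mathfrak S_p}\prod_{j=1}^pQ_\tau(f_{\pi(j)},f_{\pi(j+1)}).
\]
This sum is real, because reversing an ordering conjugates its term. Now $S_\tau-S_0$ is a polynomial in $k$ that tends to zero. Hence $S_\tau=S_0$ identically.

\smallskip\noindent\underline{Step 2. Each $q_\nu$ changes only by a phase.}
The case $p=2$ gives $q^\tau_\nu\,\overline{q^\tau_\nu}=q^0_\nu\,\overline{q^0_\nu}$ as polynomials. Let $\Gamma=\{\nu:q^0_\nu\ne0\}$. For $\nu\notin\Gamma$ we get $q^\tau_\nu=0$. For $\nu\in\Gamma$, the polynomial $q^\tau_\nu$ divides a fixed nonzero polynomial. By unique factorization it lies in a finite union of complex lines with the origin removed. By continuity it stays in one line, so
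\[
q^\tau_\nu=c_\nu(\tau)\,q^0_\nu,\qquad|c_\nu(\tau)|=1,\qquad c_\nu(0)=1,
\]
with $c_\nu$ continuous. Hermitian symmetry gives $\Gamma=-\Gamma$ and $c_{-\nu}=\overline{c_\nu}$. In particular, $c_0\equiv1$ if $0\in\Gamma$.

\smallskip\noindent\underline{Step 3. The phases form a character.}
We show by induction on $p$ that $c:=c_{\nu_1}\cdots c_{\nu_p}\equiv1$ whenever $\nu_j\in\Gamma$ and $\nu_1+\dots+\nu_p=0$. Step 2 covers $p\le2$. For $p\ge3$, put $l_1=0$ and $l_{j+1}=l_j+\nu_j$. If two of $l_1,\dots,l_p$ coincide, the relation splits into two shorter ones. If $l_j-l_i\in\Gamma$ for two indices that are not cyclically adjacent, it splits into two shorter ones after inserting $\pm(l_j-l_i)$. In both cases the induction hypothesis applies.

Otherwise only the $2p$ orderings that run around the cycle contribute to $S_\tau$, and
\[
S_\tau=2p\operatorname{Re}\big(c(\tau)\,\Pi\big),\qquad\Pi=\prod_{j=1}^pq^0_{\nu_j}(k+l_j,\psi_j,\psi_{j+1}).
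\]
The polynomial $\Pi$ is nonzero, so we can choose $k$ and the $\psi_j$ with $\Pi\ne0$. Then $S_\tau=S_0$ and $|c(\tau)|=1$ leave at most two values for $c(\tau)$. Continuity gives $c\equiv1$.

For fixed $\tau$, the map $\nu\mapsto c_\nu(\tau)$ therefore extends to a character of the subgroup of $\mathbb Z$ generated by $\Gamma$. So $c_\nu(\tau)=e^{-i\nu\alpha}$ for some $\alpha\in\R$. If $g$ is the rotation by $\alpha$, then $Q_{g\cdot\AA_0}(e_{k,\psi},e_{k+\nu,\chi})=e^{-i\nu\alpha}q^0_\nu=q^\tau_\nu$. The $m$-jets of the functions $e_{k,\psi}$ along the circle span a dense subspace of all such jets. Hence $Q_{\AA_\tau}=Q_{g\cdot\AA_0}$. \qed

\subsection{Proof of Theorem \ref{T:rigid}}
Write $\AA=a_2(\partial)+a_1(\partial)+a_0$, where $a_2(\xi)=\xi^\top A\xi$ with $A$ symmetric and $a_1(\xi)=b^\top\xi$. Tildes denote the corresponding data of $\BB$. After changing signs, we may assume that $A$ and $\tilde A$ are positive definite. We first expand the traces for large $s$ by Laplace's method.

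\begin{lemma}\label{L:Laplace}
Fix $p\ge1$. There are constants $C_s>0$, independent of $\AA$, such that as $s\to\infty$,
\[
C_s^{-1}\Phi_p(\AA,K_s)=\sum_{\mathbf i\in\{0,1,2\}^{2p}}s^{|\mathbf i|}I_s(\mathbf i)+o(1),\qquad I_s(\mathbf i)\longrightarrow\int_{\Sp}a_{i_1}\cdots a_{i_{2p}},
\]
where $|\mathbf i|=i_1+\dots+i_{2p}$. Moreover, $I_s(2,\dots,2)$ depends on $\AA$ only through $A$, and $I_s(\mathbf i)=0$ if $|\mathbf i|$ is odd.
\end{lemma}

\begin{proof}
Let $\mu_s=\E|u|^{2s}=d(d+2)\cdots(d+2s-2)$. Writing $u=|u|\omega$ in \eqref{E:NTK} gives
\[
\frac{K_s(x,y)}{s^2\mu_{s-1}}=\varepsilon_s+\int_{\Sp}(\omega^\top x)_+^{s-1}(\omega^\top y)_+^{s-1}\Big(x^\top y+\gamma^2+\frac{d+2s-2}{s^2}(\omega^\top x)(\omega^\top y)\Big)\d\omega ,
\]
with $\varepsilon_s=\gamma^2/(s^2\mu_{s-1})\le\gamma^2/(s-1)!$. By the Leibniz rule, $a_i(\partial_x)a_j(\partial_y)$ maps the integrand to
\[
s^{i+j}(\omega^\top x)_+^{s-3}(\omega^\top y)_+^{s-3}F_s^{ij}(x,\omega,y).
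\]
Here $F^{ij}_s$ is a polynomial that is multiplied by $(-1)^{i+j}$ when $x$, $\omega$ and $y$ all change sign. Uniformly on $(\Sp)^3$,
\[
F^{ij}_s\longrightarrow a_i(\omega)a_j(\omega)(\omega^\top x)^{2-i}(\omega^\top y)^{2-j}(x^\top y+\gamma^2).
\]
Let $W=\prod_{l=1}^p(\omega_l^\top x_l)_+(\omega_l^\top x_{l+1})_+$ on $(\Sp)^{2p}$, and put $N_s=\int W^{s-3}$. Define $C_s=\big(s^2\mu_{s-1}(1+\gamma^2)\big)^pN_s$ and
\[
I_s(\mathbf i)=\frac1{(1+\gamma^2)^pN_s}\int W^{s-3}\prod_{l=1}^pF_s^{i_{2l-1}i_{2l}}(x_l,\omega_l,x_{l+1}).
\]
Substitution in \eqref{E:trace} gives the stated sum, together with terms containing $\varepsilon_s$. These are $O(\varepsilon_ss^{4p}/N_s)$. They tend to zero, because $W\ge1/2$ on a set of positive measure and so $1/N_s=O(2^s)$.

The continuous function $W$ attains its maximum $1$ exactly where all $2p$ points coincide. The probability densities $W^{s-3}/N_s$ concentrate on this diagonal. Being $\OO(d)$-invariant, they converge weakly to the uniform measure on it. This gives the limit of $I_s(\mathbf i)$. The last two assertions follow from the definition of $I_s$ and the parity of $F^{ij}_s$.
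\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rigid}]
Let $s\to\infty$ along the given exponents. The terms of order $s^{4p}$ show that $\int a_2^{2p}=\int\tilde a_2^{2p}$ for all $p$. Since $a_2$ and $\tilde a_2$ are bounded and positive on the sphere, they have the same distribution there. By the polar decomposition of $u\sim\mathcal N(0,I_d)$, so do $a_2(u)$ and $\tilde a_2(u)$. For small $t$,
\[
\E\,e^{ta_2(u)/2}=\det(I-tA)^{-1/2},
\]
so $A$ and $\tilde A$ have the same eigenvalues. Replacing $\BB$ by an operator in its orbit does not change the spectra, and we may assume that $\tilde A=A$.

The terms with $|\mathbf i|=4p$ now agree exactly, and those with $|\mathbf i|=4p-1$ vanish. An index with $|\mathbf i|=4p-2$ has either one entry $0$ or two entries $1$, and there are $2p$ and $p(2p-1)$ such indices respectively. Dividing the difference of the two expansions by $p\,s^{4p-2}$ gives
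\begin{equation}\label{E:test}
\int_{\Sp}\Big(2(a_0-\tilde a_0)F(a_2)+F'(a_2)\,(a_1^2-\tilde a_1^2)\Big)=0
\end{equation}
for $F(t)=t^{2p-1}$, and hence for all odd polynomials $F$.

The values of $a_2$ on the sphere lie in an interval $[\alpha,\beta]$ with $0<\alpha<\beta$. Every function in $C^1[\alpha,\beta]$ has an odd $C^1$ extension to $[-\beta,\beta]$, so odd polynomials are dense in $C^1[\alpha,\beta]$. Thus \eqref{E:test} holds for all $F\in C^1[\alpha,\beta]$. The choice $F=1$ gives $a_0=\tilde a_0$. The choices $F=t^{k+1}$ then give $\int a_2^ka_1^2=\int a_2^k\tilde a_1^2$ for all $k\ge0$. By homogeneity, the same holds for the Gaussian moments. Since
\[
\E\big[e^{ta_2(u)/2}a_1(u)^2\big]=\det(I-tA)^{-1/2}\;b^\top(I-tA)^{-1}b,
\]
the rational functions $b^\top(I-tA)^{-1}b$ and $\tilde b^\top(I-tA)^{-1}\tilde b$ agree. So the projections of $b$ and $\tilde b$ on each eigenspace of $A$ have equal length. Some $g\in\OO(d)$ commuting with $A$ then maps $b$ to $\tilde b$, and $\BB=g\cdot\AA$.
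\end{proof}

\subsection{Proof of Theorem \ref{T:system}}
Write $\R^d=\C^3\oplus\R^2\oplus\R^2\oplus\R^{d-10}$. Let $J_1$ and $J_2$ be the rotations by $\pi/2$ of the two planes, extended by zero. On $\C^3$ take the matrices of \cite[Proposition 3.2.6(ii)]{Schueth},
\[
S_1=\begin{pmatrix}-i&0&0\\0&0&0\\0&0&i\end{pmatrix},\qquad
S_2=S_2(\tau)=\begin{pmatrix}0&\cos\tau&\sqrt2\sin\tau\\-\cos\tau&0&\cos\tau\\-\sqrt2\sin\tau&-\cos\tau&0\end{pmatrix}.
\]
They satisfy $\det(\lambda-k_1S_1-k_2S_2)=\lambda^3+(k_1^2+2k_2^2)\lambda$ for all $\tau$. We extend them by zero and regard them as real skew $d\times d$ matrices.

\smallskip\noindent\underline{Step 1. The systems.}
On symmetric matrices with the Frobenius norm, define the symmetric bilinear form
\[
P_\tau(F,G)=\sum_{j=1}^2\ \sum_{a,b,c,e}(S_j)_{ab}(J_j)_{ce}F_{ac}G_{be}.
\]
For small $\varepsilon>0$ we can write $|F|^2+\varepsilon P_\tau(F,F)=|R_\tau F|^2$, where $R_\tau$ is positive definite, smooth in $\tau$, and of norm less than $2$. Let $(E_l)$ be an orthonormal basis of the symmetric matrices. The system $\AA_\tau$ consists of the $d(d+1)$ operators
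\[
f\longmapsto\tr\big((2I_d\pm R_\tau E_l)\nabla^2f\big).
\]
They are elliptic, since $|R_\tau E_l|<2$, and
\begin{equation}\label{E:sysloss}
Q_{\AA_\tau}(f,f)=\int_{\Sp}\Big(4d(d+1)(\LL f)^2+2|\nabla^2f|^2+2\varepsilon P_\tau(\nabla^2f,\nabla^2f)\Big).
\end{equation}

\smallskip\noindent\underline{Step 2. Isospectrality.}
The first two terms of \eqref{E:sysloss} are invariant forms, so $\GG$ preserves them. For a skew matrix $S$ put $Z_S=(Sx)^\top\nabla$. Let $\varphi\in C_c^\infty(0,\infty)$, evaluated below at $|x|^2/2$. Integration by parts gives
\[
\int_{\R^d}\varphi\sum_{a,b}S_{ab}\,\partial_af\,\partial_bh=-\int_{\R^d}\varphi'\,(Z_Sf)\,h .
\]
We apply this first with $S_j$ and then with $J_j$. Since $Z_{S_j}$ commutes with derivatives in the two planes,
\begin{equation}\label{E:parts}
\int_{\R^d}\varphi\,P_\tau(\nabla^2f,\nabla^2h)=\int_{\R^d}\varphi''\,(B_\tau f)\,h,\qquad B_\tau=Z_{J_1}Z_{S_1}+Z_{J_2}Z_{S_2(\tau)} .
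\end{equation}
On the complex polynomials with $Z_{J_1}f=ik_1f$ and $Z_{J_2}f=ik_2f$, we have $B_\tau=iZ_{k_1S_1+k_2S_2(\tau)}$. For $k\in\mathbb Z^2$ choose $g_k=g_{-k}\in\mathrm U(3)$ conjugating $k_1S_1+k_2S_2(0)$ to $k_1S_1+k_2S_2(\tau)$, and let $U=M_{g_k}$ on this joint eigenspace. Since $g_k=g_{-k}$, the operator $U$ is real. Thus $U\in\GG$ and $B_\tau U=UB_0$.

By \eqref{E:parts}, the functions $P_\tau(\nabla^2Uf,\nabla^2Uh)$ and $P_0(\nabla^2f,\nabla^2h)$ have the same integral against every $\varphi$, and hence over $\Sp$. Lemma \ref{L:criterion} now applies.

\smallskip\noindent\underline{Step 3. Congruence.}
Evaluate the loss on $(\xi^\top x)^2/2$ and $(\eta^\top x)^2/2$. This shows that the congruence class of $\AA_\tau$ determines
\[
W_\tau(\xi,\eta)=P_\tau(\xi\xi^\top,\eta\eta^\top)=\sum_{j=1}^2(\xi^\top S_j\eta)(\xi^\top J_j\eta)
\]
up to a simultaneous orthogonal change of $\xi$ and $\eta$. Let $\xi$ and $\eta$ be independent standard Gaussian vectors. Then $\E_\eta W_\tau^2=\sum_j|S_j\xi|^2|J_j\xi|^2$, so the number
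\[
\E_\xi\big(\E_\eta W_\tau^2\big)^2=8\,\E|S_1\xi|^4+8\,\E|S_2\xi|^4+8\tr(S_1^2)\tr(S_2^2)+16\tr(S_1^2S_2^2)
\]
is a congruence invariant. The first three terms depend only on the eigenvalues of $S_1$ and $S_2$, which are constant. The real trace in the last term is $4+4\sin^2\tau$. Hence the systems with $0<\tau<\pi/2$ are pairwise non-congruent. \qed

\section{Proofs in Section \ref{S:Conseq}}

\subsection{Proof of Proposition \ref{P:kernels}}
Write $\AA_\tau=\LL^3+X_w$. For $i,j\in\{0,1\}$, let $K_{ij}$ be the integral operator on the sphere with kernel $\LL_x^{3i}\LL_y^{3j}K$. These kernels are zonal, so each $K_{ij}$ is scalar on every $\Y_k$, and $K_{01}=K_{10}$ by the symmetry of $K$. Since $X_w$ is skew-symmetric and preserves $\Y_k$,
\[
T^K_{\AA_\tau}=K_{11}+X_wK_{01}-K_{10}X_w-X_wK_{00}X_w=K_{11}-K_{00}X_w^2 .
\]
By assumption $K_{00}$ is nonzero on infinitely many $\Y_k$. A conjugacy by $M_g$ therefore gives $\tilde w=\pm gw$ by \eqref{E:claim}, where $\tilde w$ belongs to $\tau'$. Then $\cos2\tau'=\cos2\tau$, so $\tau'=\tau$.

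Finally, $g\cdot\AA_\tau=\AA_\tau$ if and only if $(\det g)g$ fixes $w_0$, $w_1$ and $w_2$. These vectors span the first axis for $\tau=0$, and span $\R^3$ for $0<\tau<\pi/2$. \qed

\subsection{Proof of Proposition \ref{P:symmetric}}
Fix a degree, and choose a basis $(f_a)$ of the polynomials up to that degree which is orthonormal for an invariant inner product. Let $G_\AA$ and $G_\BB$ be the matrices of the two losses. The matrix $G_\BB$ is positive semidefinite and commutes with the action of $\OO(d)$. So both $\kappa=I$ and $\kappa=G_\BB$ define admissible kernels in \eqref{E:finite}. They give $\tr G_\AA^2=\tr G_\BB^2=\tr G_\BB G_\AA$. Hence $\tr(G_\AA-G_\BB)^2=0$, and the losses agree on polynomials. They agree everywhere by density. \qed

\subsection{Proof of Corollary \ref{C:networks}}
Let $h_j$ be the orthonormal Hermite polynomials. For $\gamma=0$ and $\sigma=\sum_{j\le D}\alpha_jh_j$, the kernel \eqref{E:NTK} restricts on the sphere to $\sum_{j\le D}(j+1)\alpha_j^2(x^\top y)^j$; this parametrization is used in \cite{Simon}. For tangential operators, $\Phi_p$ depends only on the restriction of the kernel to the sphere.

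Suppose that $\AA$ and $\BB$ are isospectral for all these networks. For $K=\sum_{j\le D}\kappa_j(x^\top y)^j$, the difference $\Phi_p(\AA,K)-\Phi_p(\BB,K)$ is a polynomial in $\kappa$ that vanishes on the positive orthant. It therefore vanishes identically. Every invariant polynomial kernel restricts to a polynomial in $x^\top y$, and the approximation in Lemma \ref{L:criterion} extends the equality to all admissible kernels. The converse is immediate. The last assertion follows from Theorems \ref{T:deform} and \ref{T:plane}. \qed

\subsection{Proof of Corollary \ref{C:training}}
Let $\BB U=U\AA$ with $U\in\GG$ and $U1=1$. The operator $U$ commutes with radial derivatives. Acting on each component, it extends to an orthogonal operator $\mathbf U$ on $L^2(\Omega)\times L^2(\Sp)^\ell$, and $\mathbf BUf=\mathbf U\mathbf Af$ for polynomials $f$. For an invariant polynomial kernel, the identity $(U\otimes U)K=K$ then gives
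\[
\mathbf T^K_\BB=\mathbf U\,\mathbf T^K_\AA\,\mathbf U^{-1}.
\]
By the approximation in Lemma \ref{L:criterion}, now carried out on $\overline\Omega\times\overline\Omega$, this also holds for $K=\Theta^{(L)}$ and $K=\Sigma^{(L)}$. The first choice gives the equality of spectra. Since $\mathbf U$ fixes $(-1,0,\dots,0)$, the second shows that $\mathbf Ue_0^\AA$ has the law of $e_0^\BB$. Hence the process $(\mathbf Ue^\AA_t)_{t\ge0}$ has the law of $(e^\BB_t)_{t\ge0}$. As $\mathbf U$ preserves the norm of each component, the loss curves have the same joint law. \qed

\end{document}
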